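\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\rkhs}{\mathcal{H}}
\newcommand{\GH}{\mathrm{GH}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\Qt}{\widetilde{Q}}

\title{Gaussian kernel quadrature weights\\ by Taylor expansion in the variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
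This article gives a short proof of the formula of Karvonen and S\"arkk\"a for the
approximate Gaussian kernel quadrature weights at scaled Gauss--Hermite nodes. The
integral of a polynomial against a centred Gaussian density is a polynomial in the
variance, and the weight formula is its Taylor expansion at variance one. No
eigenfunction has to be integrated and no matrix inverted. For the standard value of
the scale parameter we also show that the weights are positive and determine the
exponential rate of convergence of the rule, with no assumption on the weights.
\end{abstract}

\section{Introduction}

Write $\mu(f)$ for the integral of $f\colon\R\to\R$ against the standard Gaussian
measure $\mu$, and fix a Gaussian kernel
\begin{equation*}
k(x,y)=\exp\bigg(\!-\frac{(x-y)^2}{2\ell^2}\bigg)
\end{equation*}
of length-scale $\ell>0$. To $N$ distinct nodes $x_1,\ldots,x_N$ there corresponds
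exactly one rule $Q_k(f)=\sum_{n=1}^N w_{k,n}f(x_n)$ that agrees with $\mu$ on the
functions $k(x_n,\cdot)$. It is called the \emph{kernel quadrature rule}. The linear
system that determines its weights is often severely ill-conditioned.

Building on the stable interpolation method of Fasshauer and McCourt~\cite{FM},
Karvonen and S\"arkk\"a~\cite{KS} asked for exactness on the first $N$ Mercer
eigenfunctions of $k$ instead. Their main result~\cite[Theorem~2.2]{KS} is that at the
nodes $\xt_n=x_n^\GH/(\sqrt2\alpha\beta)$ the resulting rule $\Qt_k$ has the weights
\begin{equation}\label{eq:weights}
\wt_{k,n}=\bigg(\frac{1}{1+2\delta^2}\bigg)^{1/2}w_n^\GH\,\ee^{\delta^2\xt_n^2}
\sum_{m=0}^{\lfloor (N-1)/2\rfloor}\frac{1}{2^m m!}
\bigg(\frac{2\alpha^2\beta^2}{1+2\delta^2}-1\bigg)^m\He_{2m}(x_n^\GH).
\end{equation}
Here $x_n^\GH$ and $w_n^\GH$ are the Gauss--Hermite nodes and weights, $\He_j$ are the
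Hermite polynomials, and $\alpha$, $\beta$, $\delta$ are the parameters of the
eigenfunctions (see Section~\ref{sec:eigen}).

The proof in~\cite{KS}, which is the only one we know of, has two parts. The integrals
of the eigenfunctions are computed from the coefficients of $\He_{2m}$, the Gaussian
moments, and the binomial theorem. The matrix of eigenfunction values is then
factorised, and inverted by a theorem of Mysovskikh or the Christoffel--Darboux
formula. We replace both parts with one observation: the sum in~\eqref{eq:weights}
comes from a Taylor polynomial of the Gaussian density with respect to its variance.
The article contains the following results.
\begin{itemize}
\item Section~\ref{sec:proof} proves~\eqref{eq:weights} for all $N\ge1$ and
$\alpha,\ell>0$. The proof is the single chain of equalities~\eqref{eq:chain}. It uses
only calculus and the defining property of the Gauss--Hermite rule.
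\item Section~\ref{sec:positivity} derives from the same expansion the positivity of
the weights $\wt_{k,n}$ for $1/\sqrt2\le\alpha\le1$, through an inequality conjectured
in~\cite[Section~2.4]{KS}.
\item Sections~\ref{sec:convergence} and~\ref{sec:tensor} prove the convergence
theorem~\cite[Theorem~3.2]{KS} and its tensor product version without their hypothesis
on the weights. The exponential rate obtained in one dimension is sharp.
\end{itemize}
The last two items are supplements. The proof of~\eqref{eq:weights} does not depend on
them.

\section{Approximate weights}

The first two subsections define the objects that appear in~\eqref{eq:weights}, and the
third proves the formula. We then relate the proof to earlier work and consider the
sign of the weights.

\subsection{Eigenfunctions of the Gaussian kernel}\label{sec:eigen}

Let $g_v(x)\coloneqq(2\pi v)^{-1/2}\ee^{-x^2/(2v)}$ be the centred Gaussian density of
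variance $v>0$, so that $g_1$ is the density of $\mu$. The probabilists' Hermite
polynomial of degree $j$ is defined by
\begin{equation}\label{eq:hermite}
\He_j\,g_1=(-1)^j\,\partial_x^j g_1 .
\end{equation}
Given a scale parameter $\alpha>0$, set
\begin{equation*}
\epsilon=\frac{1}{\sqrt2\,\ell},\qquad
\beta=\bigg(1+\frac{4\epsilon^2}{\alpha^2}\bigg)^{1/4},\qquad
\delta^2=\frac{\alpha^2}{2}(\beta^2-1).
\end{equation*}
With respect to the centred Gaussian measure $\mu_\alpha$ of variance $1/(2\alpha^2)$,
the kernel $k$ has the orthonormal eigenfunctions~\cite{FM}
\begin{equation}\label{eq:eigenfunctions}
\phi_j^\alpha(x)\coloneqq\sqrt{\frac{\beta}{j!}}\,\ee^{-\delta^2x^2}\,
\He_j\big(\sqrt2\alpha\beta x\big),\qquad j\ge0.
\end{equation}
For the proof of~\eqref{eq:weights} this may be taken as a definition. We abbreviate
\begin{equation*}
\sigma\coloneqq\frac{1}{\sqrt{1+2\delta^2}},\qquad
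\gamma\coloneqq\frac{2\alpha^2\beta^2}{1+2\delta^2}-1,\qquad
R_{\gamma,N}\coloneqq\sum_{m=0}^{\lfloor(N-1)/2\rfloor}\frac{\gamma^m}{2^m m!}\He_{2m},
\end{equation*}
so that~\eqref{eq:weights} reads
$\wt_{k,n}=\sigma w_n^\GH\ee^{\delta^2\xt_n^2}R_{\gamma,N}(x_n^\GH)$.

\subsection{Gauss--Hermite quadrature}

The $N$-point Gauss--Hermite rule $G(f)\coloneqq\sum_{n=1}^N w_n^\GH f(x_n^\GH)$ is
defined by the property
\begin{equation}\label{eq:GH}
G(q)=\mu(q)\quad\text{for all polynomials $q$ with $\deg q\le 2N-1$}.
\end{equation}
Its nodes are the $N$ distinct zeros of $\He_N$, and its weights are positive.

\subsection{Approximate weights by Taylor expansion}\label{sec:proof}

The Gaussian density solves the heat equation
$\partial_v g_v=\frac12\partial_x^2 g_v$, both sides being equal to
$(x^2-v)g_v/(2v^2)$. Applying this $m$ times and using the
definition~\eqref{eq:hermite} gives
\begin{equation}\label{eq:heat}
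\partial_v^m g_v\big|_{v=1}=2^{-m}\,\He_{2m}\,g_1 .
\end{equation}

The span of $\phi_0^\alpha,\ldots,\phi_{N-1}^\alpha$ consists of the functions
$f(x)=\ee^{-\delta^2x^2}p(\sqrt2\alpha\beta x)$, where $p$ is a polynomial of degree at
most $N-1$. Take such a function and put
\begin{equation*}
F(v)\coloneqq\int_\R p(x)g_v(x)\dif x=\int_\R p(\sqrt v\,y)\dif\mu(y).
\end{equation*}
Odd powers of $y$ integrate to zero, so $F$ is a polynomial in $v$ of degree at most
$\lfloor(N-1)/2\rfloor$. It therefore equals its Taylor polynomial of that degree at
$v=1$, and
\begin{equation}\label{eq:chain}
\mu(f)=\sigma F(1+\gamma)
=\sigma\sum_{m=0}^{\lfloor(N-1)/2\rfloor}\frac{\gamma^m}{m!}F^{(m)}(1)
=\sigma\,\mu(pR_{\gamma,N})
=\sigma\,G(pR_{\gamma,N}).
\end{equation}
The first equality is the substitution $x=\sigma y$. The third is~\eqref{eq:heat} under
the integral sign.\footnote{For $1/2\le v\le2$, each $v$-derivative of $pg_v$ is
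dominated by a fixed polynomial times $\ee^{-x^2/4}$.} The fourth is~\eqref{eq:GH},
since $\deg(pR_{\gamma,N})\le2N-2$.

As $p(x_n^\GH)=\ee^{\delta^2\xt_n^2}f(\xt_n)$, the right-hand side of~\eqref{eq:chain}
is $\sum_{n=1}^N\wt_{k,n}f(\xt_n)$. No other weights are exact on the span, because $p$
can be chosen to vanish at every $x_n^\GH$ except a prescribed one. This completes the
proof of the main theorem.

\begin{theorem}[{Karvonen and S\"arkk\"a~\cite[Theorem 2.2]{KS}}]\label{thm:main}
Let $N\ge1$ and $\alpha,\ell>0$, and set $\xt_n=x_n^\GH/(\sqrt2\alpha\beta)$. There is
exactly one rule $\Qt_k(f)=\sum_{n=1}^N\wt_{k,n}f(\xt_n)$ such that
\begin{equation*}
\Qt_k(\phi_j^\alpha)=\mu(\phi_j^\alpha)\quad\text{for } j=0,\ldots,N-1,
\end{equation*}
and its weights are given by~\eqref{eq:weights}.
\end{theorem}

\begin{remark}
The statement printed in~\cite{KS} has $\mu_\alpha(\phi_j^\alpha)$ in the exactness
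conditions, whereas the derivation there uses $\mu(\phi_j^\alpha)$. The measures
coincide for $\alpha=1/\sqrt2$, and for other $\alpha$ the case $N=1$ shows that $\mu$
is meant. If exactness for $\mu_\alpha$ is wanted, the proof above applies with
$\sigma$ replaced by $\alpha/\sqrt{\alpha^2+\delta^2}$ and $1+\gamma$ by
$\alpha^2\beta^2/(\alpha^2+\delta^2)$.
\end{remark}

\subsection{On related work}

Once the factor $\ee^{-\delta^2x^2}$ is moved into the measure, $\Qt_k$ becomes a
product integration rule at Hermite zeros, of the kind studied by Smith, Sloan, and
Opie~\cite{SSO}. The usual way to find the weights of such a rule is to expand in
orthogonal polynomials and then to compute their integrals against the new measure. The
proof in~\cite{KS} has this form, and keeps it if the integrals are taken from a
generating function. In~\eqref{eq:chain} neither step occurs. Taylor's formula supplies
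the polynomials, their coefficients, and the length of the sum together: $\gamma$ is
the increment of the variance, $1/m!$ is the Taylor factor, and $2^{-m}\He_{2m}$ comes
from the $m$th derivative.

The ingredients are classical. Identity~\eqref{eq:heat} underlies the Gram--Charlier
series of one Gaussian density about another, and Shim~\cite{Shim} has recently used
heat flow to study the Hermite coefficients of ratios of such densities. Karvonen,
Oates, and Girolami~\cite[Section~2.2]{KOG} absorb a Gaussian factor into the measure,
as in the first equality of~\eqref{eq:chain}. They then scale the nodes to match the
new variance. This gives a different rule, in which no polynomial $R_{\gamma,N}$
appears.

\subsection{Positivity of the weights}\label{sec:positivity}

From here on we use the $L^2(\mu)$-orthonormal polynomials
$h_j\coloneqq\He_j/\sqrt{j!}$ and the diagonal case of Mehler's
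formula~\cite[Equation~18.18.28]{NIST},
\begin{equation}\label{eq:mehler}
\sum_{j=0}^\infty t^j h_j(x)^2=\frac{1}{\sqrt{1-t^2}}\exp\bigg(\frac{tx^2}{1+t}\bigg),
\qquad|t|<1.
\end{equation}

\begin{proposition}
If $0<\gamma\le1$, then $R_{\gamma,N}(x)>0$ for all $N\ge1$ and $x\in\R$. In
particular, the weights $\wt_{k,n}$ are positive for every $\ell>0$ when
$1/\sqrt2\le\alpha\le1$.
\end{proposition}

\begin{proof}
The function $t\mapsto g_{1+t}(x)$ is analytic in the unit disc. By~\eqref{eq:heat}
and~\eqref{eq:mehler},
\begin{equation*}
\sum_{m=0}^\infty\frac{t^m}{2^m m!}\He_{2m}(x)=\frac{g_{1+t}(x)}{g_1(x)}
=\frac{1}{\sqrt{1+t}}\exp\bigg(\frac{tx^2}{2(1+t)}\bigg)
=\sqrt{1-t}\,\sum_{j=0}^\infty t^j h_j\big(x/\sqrt2\big)^2 .
\end{equation*}
Replace $t$ with $\gamma t$ and divide by $1-t$ to form partial sums. This shows that
$R_{\gamma,N}(x)$ is the coefficient of $t^{\lfloor(N-1)/2\rfloor}$ in
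\begin{equation*}
\frac{1-\gamma t}{1-t}\cdot\frac{1}{\sqrt{1-\gamma t}}\cdot
\sum_{j=0}^\infty(\gamma t)^j h_j\big(x/\sqrt2\big)^2 .
\end{equation*}
Each factor has constant term one and non-negative coefficients, and all coefficients
of the middle factor are positive. This proves the first claim. The second follows from
$\gamma=\big(\alpha^2\beta^2-(1-\alpha^2)\big)/\big(\alpha^2\beta^2+(1-\alpha^2)\big)$
and $\beta>1$.
\end{proof}

In terms of Laguerre polynomials,
$R_{\gamma,N}(x)=\sum_m(-\gamma)^mL_m^{(-1/2)}(x^2/2)$. Positive sums of this type, and
the method of factorising a generating function, are familiar from the work of Askey
and Gasper~\cite{AG}. We claim no priority for the polynomial inequality itself.

\section{Convergence analysis}\label{sec:convergence}

In this section $\alpha=1/\sqrt2$, as in~\cite[Section~3]{KS}, and we write
$\phi_j=\phi_j^\alpha$. The constants, and the eigenvalues $\lambda_j$ of $k$ given
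in~\cite{FM}, then simplify to
\begin{equation*}
\gamma=\frac{\beta^2-1}{\beta^2+1}\in(0,1),\qquad\sigma^2=1-\gamma,\qquad
\lambda_j=\frac{\alpha\,\epsilon^{2j}}{(\alpha^2+\delta^2+\epsilon^2)^{j+1/2}}
=(1-\gamma)\gamma^j .
\end{equation*}
The functions $\sqrt{\lambda_j}\phi_j$ form an orthonormal basis of the reproducing
kernel Hilbert space $\rkhs$ of $k$; see~\cite[Section~1.2]{KOG}. Hence the
\emph{worst-case error} of a quadrature rule $Q$ is
\begin{equation}\label{eq:wce}
e(Q)\coloneqq\sup_{\|f\|_\rkhs\le1}|\mu(f)-Q(f)|
=\bigg(\sum_{j=0}^\infty\lambda_j\big[\mu(\phi_j)-Q(\phi_j)\big]^2\bigg)^{1/2}.
\end{equation}
Among all rules with given nodes, the kernel quadrature rule minimises this
error~\cite{Larkin}.

Kuo and Wo\'zniakowski~\cite{KW} showed that $e(G)$ decays exponentially when $\ell>1$.
Karvonen and S\"arkk\"a~\cite[Theorem~3.2]{KS} obtained exponential decay of $e(\Qt_k)$
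for all $\ell$, provided that $\sum_n|\wt_{k,n}|$ stays bounded. For their differently
scaled rule, Karvonen, Oates, and Girolami~\cite[Theorem~2.5]{KOG} proved an
unconditional bound of order $N^{-1/4}(1+\ell^2)^{-N}$. We borrow from the last work
the use of the fact that $G$ underestimates even moments. Two lemmas are needed.

\begin{lemma}\label{lem:under}
For $0\le a<1/2$ and $0<r<1$,
\begin{equation*}
G\big(\ee^{ax^2}\big)\le\mu\big(\ee^{ax^2}\big)=\frac{1}{\sqrt{1-2a}}
\qquad\text{and}\qquad\sum_{j=0}^\infty r^jG(h_j^2)\le\frac{1}{1-r}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $u(x)=\ee^{ax^2}$, and let $q$ be the polynomial of degree at most $2N-1$ that
matches $u$ and $u'$ at the zeros of $\He_N$. The power series of $u$ shows that
$u^{(2N)}\ge0$, so the interpolation remainder
$u(x)-q(x)=u^{(2N)}(\xi_x)\He_N(x)^2/(2N)!$ is non-negative. Thus
$G(u)=G(q)=\mu(q)\le\mu(u)$. By~\eqref{eq:mehler}, the case $a=r/(1+r)$ gives
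$\sum_j r^jG(h_j^2)\le\sum_j r^j\mu(h_j^2)=1/(1-r)$.
\end{proof}

\begin{lemma}\label{lem:tail}
The numbers $b_j\coloneqq\mu(\phi_j)$ satisfy
\begin{equation*}
\sigma\sqrt\beta\,R_{\gamma,N}=\sum_{j=0}^{N-1}b_jh_j
\qquad\text{and}\qquad\sum_{j=s}^\infty b_j^2\le\gamma^s\quad(s=0,1,2,\ldots).
\end{equation*}
Moreover, $\sum_{n=1}^N|\wt_{k,n}|\le1$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:chain} gives $b_j=\sigma\sqrt\beta\,\mu(h_jR_{\gamma,N})$ for $j<N$,
which is the first claim. Since $N$ is arbitrary, comparison of coefficients yields
\begin{equation}\label{eq:b}
b_{2m+1}=0\qquad\text{and}\qquad
b_{2m}^2=\sigma^2\beta\,4^{-m}\binom{2m}{m}\gamma^{2m}.
\end{equation}
In particular, $b_{j+2}^2\le\gamma^2b_j^2$. Bessel's inequality for the constant
function in $L^2(\mu)$ gives $\sum_jb_j^2\le1$. The tail bound follows for even $s$,
and then for odd $s$ because $b_s=0$. Finally, by the Cauchy--Schwarz inequality,
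\eqref{eq:GH}, and Lemma~\ref{lem:under} with $2a=4\delta^2/\beta^2=1-\beta^{-2}$,
\begin{equation*}
\bigg(\sum_{n=1}^N|\wt_{k,n}|\bigg)^2
\le\sigma^2G\big(R_{\gamma,N}^2\big)\,G\big(\ee^{2\delta^2x^2/\beta^2}\big)
\le\sigma^2\beta\,\mu\big(R_{\gamma,N}^2\big)=\sum_{j=0}^{N-1}b_j^2\le1.\qedhere
\end{equation*}
\end{proof}

Thus the hypothesis of~\cite[Theorem~3.2]{KS} always holds. A direct argument gives a
better rate than that theorem does.

\begin{theorem}\label{thm:convergence}
Let $\alpha=1/\sqrt2$ and let $Q_k$ be the kernel quadrature rule at
$\xt_1,\ldots,\xt_N$. For every $\ell>0$ and $N\ge1$,
\begin{equation*}
e(Q_k)\le e(\Qt_k)\le4\sqrt N\,\gamma^N .
\end{equation*}
If $N$ is even, then also $e(Q_k)\ge(1-\gamma)(2N)^{-1/4}\gamma^N$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, only the indices $j\ge N$ contribute to~\eqref{eq:wce} for
$Q=\Qt_k$. Fix such an index and put $s=\max(2N-j,0)$. For $0\le i<s$ we have $i\ne j$
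and $i+j\le2N-1$, so that $G(h_ih_j)=0$. Lemma~\ref{lem:tail} therefore gives
\begin{equation*}
\Qt_k(\phi_j)=\sigma\sqrt\beta\,G(R_{\gamma,N}h_j)=G(Ph_j),
\qquad\text{where}\quad P\coloneqq\sum_{s\le i<N}b_ih_i,
\end{equation*}
as well as $G(P^2)=\mu(P^2)\le\gamma^s$. By the Cauchy--Schwarz inequality, for any
$r\in[\gamma,1)$,
\begin{equation*}
\lambda_j\Qt_k(\phi_j)^2\le(1-\gamma)\gamma^{\max(2N,j)}G(h_j^2)
\le(1-\gamma)\gamma^{2N}r^{j-2N}G(h_j^2).
\end{equation*}
Choose $r=(2N+\gamma)/(2N+1)$, for which $(1-\gamma)/(1-r)=2N+1$ and $r^{-2N}\le\ee$.
Lemmas~\ref{lem:under} and~\ref{lem:tail} now yield, respectively,
\begin{equation*}
\sum_{j=N}^\infty\lambda_j\Qt_k(\phi_j)^2\le\ee\,(2N+1)\gamma^{2N}\le9N\gamma^{2N}
\qquad\text{and}\qquad
\sum_{j=N}^\infty\lambda_j\mu(\phi_j)^2\le\gamma^{2N}.
\end{equation*}
The triangle inequality in~\eqref{eq:wce} gives
$e(\Qt_k)\le(3\sqrt N+1)\gamma^N\le4\sqrt N\gamma^N$.

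For the lower bound, note that $\phi_N$ vanishes at every $\xt_n$. Hence
$e(Q_k)^2\ge\lambda_Nb_N^2$. For $N=2m$ the claim follows from~\eqref{eq:b}, $\beta>1$,
and $4^{-m}\binom{2m}{m}\ge1/(2\sqrt m)$.
\end{proof}

\begin{remark}
Since $\gamma+1/\gamma=2+\ell^2$, the base $\gamma$ is smaller than the base
$1/(1+\ell^2)$ in the upper bound of~\cite{KOG}. For $\ell=0.2$ and $\ell=1$ the
exponent $-\log\gamma$ is about $0.20$ and $0.96$. The exponents measured
in~\cite[Section~5.4]{KS} are $0.21$ and $0.98$, while the conditional bound there
gives $0.00033$ and $0.054$.
\end{remark}

\section{Tensor product rules}\label{sec:tensor}

Let $\mu^d$ be the standard Gaussian measure on $\R^d$ and
$k^d(x,y)=\prod_{i=1}^dk_i(x_i,y_i)$ a product of Gaussian kernels with length-scales
$\ell_i$. For each $i$, let $\Qt_{k,i}$ be the $N_i$-point rule of
Theorem~\ref{thm:main} for $k_i$, with constants $\alpha_i$ and $\gamma_i$ and
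eigenfunctions $\phi_{i,j}$. Worst-case errors now refer to $\mu^d$ and to the space of
$k^d$, which is the Hilbert tensor product of the univariate spaces. The first
assertion below is the multivariate weight formula of~\cite[Section~4]{KS}. The second
follows by a standard telescoping argument, used also in~\cite[Theorem~2.10]{KOG}.

\begin{theorem}
The rule $\Qt_k^d\coloneqq\Qt_{k,1}\otimes\cdots\otimes\Qt_{k,d}$, whose weights are
products of the weights~\eqref{eq:weights}, is the only rule on its grid that agrees
with $\mu^d$ on all functions $\prod_{i=1}^d\phi_{i,j_i}(x_i)$ with $0\le j_i<N_i$. If
$\alpha_1=\cdots=\alpha_d=1/\sqrt2$, then
\begin{equation*}
e(\Qt_k^d)\le4\sum_{i=1}^d\sqrt{N_i}\,\gamma_i^{N_i}.
\end{equation*}
\end{theorem}

\begin{proof}
Both $\mu^d$ and $\Qt_k^d$ factorise on product functions, which gives exactness. The
span of these products contains, for each grid point, a function that is non-zero at
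that grid point and at no other, which gives uniqueness. For the error bound, write
\begin{equation*}
\mu^d-\Qt_k^d=\sum_{i=1}^d\Qt_{k,1}\otimes\cdots\otimes\Qt_{k,i-1}
\otimes(\mu-\Qt_{k,i})\otimes\mu\otimes\cdots\otimes\mu .
\end{equation*}
Point evaluations have norm one because $k_i(x,x)=1$. Consequently $\mu$ and, by
Lemma~\ref{lem:tail}, each $\Qt_{k,i}$ are functionals of norm at most one. The $i$th
term thus has norm at most $e(\Qt_{k,i})$, and Theorem~\ref{thm:convergence} applies.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AG}
Askey, R. and Gasper, G. (1976).
Positive Jacobi polynomial sums, II.
\emph{American Journal of Mathematics}, 98:709--737.

\bibitem{FM}
Fasshauer, G. E. and McCourt, M. J. (2012).
Stable evaluation of Gaussian radial basis function interpolants.
\emph{SIAM Journal on Scientific Computing}, 34:A737--A762.

\bibitem{KOG}
Karvonen, T., Oates, C. J., and Girolami, M. (2021).
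Integration in reproducing kernel Hilbert spaces of Gaussian kernels.
\emph{Mathematics of Computation}, 90:2209--2233. arXiv:2004.12654.

\bibitem{KS}
Karvonen, T. and S\"arkk\"a, S. (2019).
Gaussian kernel quadrature at scaled Gauss--Hermite nodes.
\emph{BIT Numerical Mathematics}, 59:877--902. arXiv:1803.09532.

\bibitem{KW}
Kuo, F. Y. and Wo\'zniakowski, H. (2012).
Gauss--Hermite quadratures for functions from Hilbert spaces with Gaussian reproducing
kernels. \emph{BIT Numerical Mathematics}, 52:425--436.

\bibitem{Larkin}
Larkin, F. M. (1970).
Optimal approximation in Hilbert spaces with reproducing kernel functions.
\emph{Mathematics of Computation}, 24:911--921.

\bibitem{NIST}
Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W., editors (2010).
\emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem{Shim}
Shim, J. W. (2026).
Parameter-space heat flow, Gaussian density ratios, and sharp Hermite truncation rates.
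arXiv:2607.07712.

\bibitem{SSO}
Smith, W. E., Sloan, I. H., and Opie, A. H. (1983).
Product integration over infinite intervals I. Rules based on the zeros of Hermite
polynomials. \emph{Mathematics of Computation}, 40:519--535.

\end{thebibliography}

\end{document}
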